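# Almost-Linear-Time Estimation of the Top Eigenvalue of RBF Kernel Matrices, and of Their Eigengaps in the Absence of Hubs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spectral methods for kernel clustering are governed by the leading eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the kernel matrix. Random Fourier features estimate them with an additive error that swamps them when the bandwidth is narrow. For the RBF kernel on $n$ points in $\mathbb R^d$, the fastest known relative-error algorithms take time about $dn^{1.173}$. We give a randomized algorithm that, for any fixed $\varepsilon,\eta>0$, estimates $\lambda_1$ within a factor $1\pm\varepsilon$ in time $O(dn^{1+\eta})$. It applies to the RBF, Laplacian and exponential kernels, at every bandwidth and on every data set. Time $\Omega(dn)$ is known to be necessary. If no row sum exceeds $n^{\alpha}\lambda_1$, for a small constant $\alpha>0$ depending on the fixed parameters, the same time suffices to estimate any fixed number of leading eigenvalues within $\pm\varepsilon\lambda_1$. If there is also an eigengap of $\varepsilon\lambda_1$, we obtain the spectral embedding of a weighted sample. The algorithms do not label all $n$ points.**

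***Keywords*—Kernel clustering, Eigengap, Random Fourier features, Locality-sensitive hashing**

## I. Introduction

Chitta, Jin and Jain [1] proposed to cluster large data sets with the top singular vectors of a matrix of random Fourier features. Their analysis is expressed through the eigenvalues of the kernel matrix, normalized to have trace one. With $C$ clusters and $m$ Fourier components, it requires the gap $\lambda_C-\lambda_{C+1}$ to exceed an error of order $1/\sqrt m$.

This gives a linear-time method when the leading eigenvalues are constants. As the bandwidth narrows, however, $\lambda_1$ can fall to $1/n$. Even a rough estimate of $\lambda_1$ then needs $m=\Omega(n)$, and the quadratic cost returns. Algorithms based on density estimation do better, but they still take time $n^{1.173+o(1)}$ for the RBF kernel [4], [5].

We show that this polynomial overhead is unnecessary for measuring the top of the spectrum. Theorem 1 estimates $\lambda_1$ to any fixed relative accuracy in time $O(dn^{\eta}/\lambda_1)$, for any fixed $\eta>0$, with no assumption on the data. Theorem 2 estimates a fixed number of leading eigenvalues within $\pm\varepsilon\lambda_1$ in the same time. It assumes that there are no *hubs*, that is, no rows whose sum exceeds $n^\alpha\lambda_1$.

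The starting point is a balance of costs. A group of points held together by weak similarities must be large, so a small sample detects it. The saving from sampling cancels the extra cost of searching for weakly similar pairs. The difficulty is that a single eigenvector can depend on similarities of many magnitudes at once.

Section II reviews earlier work and Section III fixes the setting. Section IV presents the algorithms and theorems, and Section V concludes. All proofs are in the Appendix.

## II. Related Work

Random Fourier features are due to Rahimi and Recht [2]. Cheng et al. [3] showed that, for analytic kernels, few features preserve the kernel *k*-means cost up to relative error. When $C\lambda_1$ is small, every partition has normalized cost close to one, so such guarantees do not resolve the leading eigenvalues. The same is true of additive eigenvalue estimates from constant-size submatrices [10].

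The closest work is that of Backurs et al. [4]. They approximate $\lambda_1$ by a power method built on kernel density estimation [7]–[9], in time $dn^{1+p+o(1)}$ for fixed $\varepsilon$. Here $p=0.173$ for the RBF kernel, $p=0.5$ for the Laplacian kernel and $p=0.1$ for the exponential kernel. They also prove an $\Omega(dn)$ lower bound. Shah, Silwal and Xu [5] improve the dependence on $\varepsilon$ and keep the exponent of $n$. Bakshi et al. [6] combine this approach with subsampling when all row sums are large. The algorithms of [4], [5] also return a full approximate eigenvector. Our improvement concerns the eigenvalues.

Several of our tools come from earlier work. Lemma 1 is a form of Euclidean hashing [11], built from Fourier features in the spirit of [12]. Sampling by similarity level follows [9], and giving each hash table its own subsample follows [8]. Randomly sparsified power iteration is studied in [13]. Algorithm 2 draws on row sampling [14], recursive sampling [15] and randomized estimation of row norms [16].

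## III. Background

**Kernel matrix:** Let $\mathbf x_1,\ldots,\mathbf x_n\in\mathbb R^d$, and let $\kappa$ be a positive, shift-invariant kernel with $\kappa(\mathbf x,\mathbf x)=1$. We assume that every power $\kappa^a$, $a>0$, is positive definite. We also assume that evaluating $\kappa$, and sampling from the Fourier transform of $\kappa^a$, take $O(d)$ time. This covers
$$e^{-\|\mathbf x-\mathbf y\|_2^2/\sigma^2},\qquad e^{-\|\mathbf x-\mathbf y\|_1/\sigma},\qquad e^{-\|\mathbf x-\mathbf y\|_2/\sigma}$$
for every bandwidth $\sigma$. Running times count arithmetic operations, with random access to the data.

As in [1], let $K=\frac1n[\kappa(\mathbf x_i,\mathbf x_j)]$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with $1/n\le\lambda_1\le1$. The matrix $V_C$ holds its top $C$ eigenvectors. The rows of $V_C$ form the spectral embedding that the SV clustering algorithm of [1] approximates. We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector.

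**Random Fourier features:** The approximation of $K$ by $m$ Fourier components has trace one and rank at most $2m$. Its top eigenvalue is therefore at least $1/(2m)$, and relative accuracy forces $m=\Omega(1/\lambda_1)$. We instead use a small number of Fourier features to hash the data.

*Lemma 1:* Fix $\eta>0$ and let $n$ be large. There is a random hash function on $\mathbb R^d$, evaluated in expected time $O(d\log n)$, whose collision probability $\pi$ satisfies
$$n^{-\eta}\kappa(x,y)\le\pi(x,y)\le n^{\eta}\left(\kappa(x,y)+1/n\right)\quad\text{for all }x,y.$$

## IV. Kernel Eigenvalues Using Hashed Fourier Features

Both algorithms work on a uniform subsample. For $r=1/n,2/n,4/n,\ldots$, capped at $1$, keep each point independently with probability $r$. Let $N$ be the number of points kept, let $G=[\kappa(x,y)]$ be their unnormalized kernel matrix, and let $\Lambda=\|G\|$. Compute an estimate $\widehat\Lambda$ by Algorithm 1, taking $\widehat\Lambda=0$ if $N=0$. Stop when $\widehat\Lambda\ge\ln^2n$ or $r=1$, and report $\widehat\lambda=\widehat\Lambda/(rn)$.

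Put $b=\lceil n^{2\eta}\rceil$ and $L=\lceil4\ln n/\varepsilon\rceil$. A *level* is a number $\nu\in\{1,\frac12,\frac14,\ldots\}$ with $\nu\ge1/(bN)$. The matrix $G_\nu$ keeps the entries of $G$ that lie in $(\nu/2,\nu]$, and $\deg_\nu(y)=\sum_xG_\nu(x,y)$.

---

**Algorithm 1** Top eigenvalue

**Input:** the $N$ sampled points. **Output:** $\widehat\Lambda$.

1. For each level $\nu$, build $b/\nu$ independent tables. Each has its own hash function from Lemma 1 and stores its own subsample of rate $\nu$. A point *hits* a table if its bucket there is nonempty. Let $\widehat q_\nu(y)$ be the fraction of these tables that $y$ hits. It is computed only on demand.
2. Set $v_0=\mathbf 1$. For $t=0,\ldots,L-1$, set $v_{t+1}=0$ and do the following independently for each level $\nu$. (If $v_t=0$, return $0$.)
   - Make each $x$ a *source* with probability $s(x)=\min\{1,\,b\nu N v_t(x)/\|v_t\|_1\}$.
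   - Let each $y$ probe $b^3$ tables chosen at random with replacement. Make it a *target* if it hits one. For each target, compute its selection probability $\sigma_\nu(y)=1-(1-\widehat q_\nu(y))^{b^3}$.
   - List the source–target pairs $(x,y)$ of level $\nu$ by hashing (Lemma 3). For each, add $v_t(x)G(x,y)/(s(x)\sigma_\nu(y))$ to $v_{t+1}(y)$.
3. Return $\|v_L\|_1^{1/L}$.

---

Uniformly sampled targets would not suffice. A single point with $\nu^{-2}$ neighbors of similarity $\nu$ can change $\Lambda$ by a constant, and a sample of rate $\nu$ usually misses it. The probes find such points, because their neighbors cannot concentrate in a few rare buckets without making $\Lambda$ large.

In the theorems, the algorithms are run with $\eta$ divided by a suitable absolute constant.

*Theorem 1:* Fix $\varepsilon,\eta\in(0,1)$ and let $\kappa$ be as in Section III. For every data set with $n$ sufficiently large, with probability at least $0.9$, the procedure above stops in time $O(dn^{\eta}/\lambda_1)$ and
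$$|\widehat\lambda-\lambda_1|\le\varepsilon\lambda_1 .$$
The constants depend only on $\varepsilon$ and $\eta$.

Algorithm 1 relies on the positivity of the top eigenvector, so further eigenvalues need a different method. Take the final sample, and use $\widehat\Lambda$ to choose $\bar\Lambda\in[\Lambda,2\Lambda]$. Put $A=G/\bar\Lambda$. Let $\mu_j=2^{-j\lceil\eta\log_2n\rceil}$, and let $J$ be the first index with $\mu_JN\le n^{-\eta}$. Then $J\le1/\eta+2$.

For a threshold $z\in[0,1]$ and a small constant $\delta$, Lemma 5 approximates the positive part $(A-zI)_+$ within $\delta$ by a sum $M_1+\cdots+M_J$. The term $M_j$ can be evaluated cheaply on any set of about $\mu_{j-1}N$ points. Algorithm 2 adds the terms one at a time and shrinks the point set between additions. This is possible because, if the whole sum has few large eigenvalues, the number of large eigenvalues of a partial sum is controlled by the rank of the remaining terms.

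Put $e_j=4^{j-1}\delta$. Let $\chi_j$ be a polynomial of degree $O(\log n)$ that maps $[-c,c]$ into $[0,1]$, for a sufficiently large constant $c$. We require $\chi_j(t)\le1/n$ for $|t|\le e_j$, and $\chi_j(t)\ge1-1/n$ for $2e_j\le|t|\le c$.

---

**Algorithm 2** Eigenvalues above a threshold

**Input:** the $N$ sampled points, and $z$. **Output:** estimates of the eigenvalues of $(A-zI)_+$, or "abort".

Start with all points active, weights $W=\mathrm{diag}(w_x)=I$, and $H=0$. The matrix $H$ is stored as a multiplication routine. For $j=1,\ldots,J$:

1. Add $W^{1/2}M_jW^{1/2}$ to $H$. If $j=J$, form $H$ on the active points and return its eigendecomposition.
2. Put $\Gamma=\chi_j(H)$, acting on the active points. Compute $\rho_x\in[\|\Gamma_x\|^2,2\|\Gamma_x\|^2]$ for its rows $\Gamma_x$. Abort if $\sum_x\rho_x>n^{4\eta}\mu_jN$.
3. Keep each active point independently with probability $p_x=\min\{1,n^{2\eta}(\rho_x+\mu_jw_x)\}$. Let $S$ be diagonal, with entry $1/p_x$ at kept points and $0$ elsewhere.
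4. Replace $H$ by $S^{1/2}\Gamma H\Gamma S^{1/2}$, and $W$ by $SW$.

---

*Theorem 2:* Fix an integer $C\ge1$ and $\varepsilon,\eta\in(0,1)$, and let $\kappa$ be as in Section III. There are a constant $\alpha=\alpha(C,\varepsilon,\eta)>0$ and a randomized algorithm with the following property. Suppose that every row sum of $K$ is at most $n^\alpha\lambda_1$. Then, with probability at least $0.9$, the algorithm stops in time $O(dn^\eta/\lambda_1)$ and:

(a) It returns estimates with $|\widehat\lambda_k-\lambda_k|\le\varepsilon\lambda_1$ for $k=1,\ldots,C+1$.

(b) If $\lambda_C-\lambda_{C+1}\ge\varepsilon\lambda_1$, it also returns a nonnegative diagonal matrix $\Omega$ with $O(n^\eta)$ nonzero entries, and a matrix $\widehat V$ with $C$ orthonormal columns supported on the same points, such that
$$\|\widehat V-\Omega^{1/2}V_CO\|_F\le\varepsilon$$
for some orthogonal matrix $O$. For any one set $Z$ of data points fixed in advance, we may include in this event that $\big|\sum_{x\in Z}\Omega_{xx}-|Z|\big|\le\varepsilon n$.

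The average row sum is at most $\lambda_1$. The hypothesis therefore holds whenever the largest row sum is within a factor $n^\alpha$ of the average. Under it, part (a) estimates the eigengap used in [1]. It also estimates, to relative error $C\varepsilon$, the value $\lambda_1+\cdots+\lambda_C$ of the spectral relaxation of kernel *k*-means.

**Computational Complexity:** Since $\lambda_1\ge1/n$, both running times are $O(dn^{1+\eta})$, and they are sublinear when $\lambda_1$ is polynomially larger than $n^{\eta-1}$. By the lower bound in [4], the worst-case exponent in Theorem 1 cannot be taken below one. The constants are large, and we make no claim about practical speed.

## V. Conclusions

For the RBF, Laplacian and exponential kernels, the top eigenvalue can be estimated to any fixed relative accuracy in almost linear time, whatever the dimension and bandwidth. In the absence of hubs, a fixed number of further eigenvalues can be estimated within $\pm\varepsilon\lambda_1$ in the same time. We have not removed the row-sum hypothesis from Theorem 2. We also do not know whether all $n$ points can be labeled this quickly.

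## APPENDIX: PROOFS OF THEOREMS

Throughout, $n$ is large and $\varepsilon\le1/2$. "With high probability" (w.h.p.) means with probability $1-n^{-\Omega(1)}$. We write $X\lesssim Y$ if $X=O(n^{c'\eta}Y)$ for an *absolute* constant $c'$. Bounds of this form on expected costs also hold w.h.p., by Markov's inequality.

### Proof of Lemma 1

We choose constants $\gamma,\tau,t$ in that order. Put $a=\gamma/\ln n$ and
$$Z(x)=\sqrt{2/t}\,\sum_{k=1}^t\cos(\mathbf w_k^\top x+\phi_k),$$
where the $\mathbf w_k$ are drawn from the Fourier transform of $\kappa^a$ and the phases $\phi_k$ are uniform. The pair $(Z(x),Z(y))$ has zero means, unit variances and correlation $\rho=\kappa(x,y)^a$.

Take independent copies $Z_1,Z_2,\ldots$, generated as needed, and let $g(x)$ be the first $i$ with $Z_i(x)>\tau$. Then
$$\Pr[g(x)=g(y)]=\frac{\Pr[Z(x)>\tau\text{ and }Z(y)>\tau]}{\Pr[Z(x)>\tau\text{ or }Z(y)>\tau]}.$$
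For a Gaussian pair, the denominator is $e^{-\tau^2/2+O(\tau)}$. The numerator is $e^{-\tau^2/(1+\rho)+O(\tau)}$, uniformly in $\rho\in[0,1]$. Indeed, the event requires the average of the pair to exceed $\tau$. It holds if the average exceeds $\tau+1$ and the independent half-difference has absolute value at most one.

The summands of $Z$ are bounded, so the central limit theorem for these two events is uniform in $x$ and $y$. For large $t$, both probabilities are within a factor two of their Gaussian values. In particular, $g$ takes expected time $O(d)$.

Concatenate $\lceil4\ln n/(\gamma\tau^2)\rceil$ independent copies of $g$. If $\kappa(x,y)=n^{-u}$, then $(1-\rho)/(1+\rho)=\tanh(\gamma u/2)$, and so
$$-\log_n\pi(x,y)=\frac2\gamma\tanh\frac{\gamma u}2+O\Big(\frac1{\gamma\tau}\Big)+o(1).$$
The first term lies between $\min\{u,1\}-\gamma^2$ and $u$. Taking $\gamma$ small and then $\tau$ large proves the lemma. ∎

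### Sampling and listing

A *sampling matrix* with rates $p_x$ is a diagonal matrix whose independent entries equal $1/p_x$ with probability $p_x$, and $0$ otherwise. Two symmetric matrices, possibly of different sizes, have *spectra within $e$* if their sorted lists of positive eigenvalues, padded with zeros, differ entrywise by at most $e$, and the same holds for their negatives.

*Lemma 2:* Let $F$ have at most $n$ rows, and let $S$ be a sampling matrix in which each rate satisfies $p_x=1$ or $p_x\ge T\|F_x\|^2$. Then w.h.p.
$$\|F^\top SF-F^\top F\|=O\big(\|F\|\sqrt{\ln n/T}+\ln n/T\big).$$
If $T/\ln n\to\infty$, $Q$ is symmetric and $\|F\|,\|Q\|=O(1)$, then $FQF^\top$ and $S^{1/2}FQF^\top S^{1/2}$ have spectra within $o(1)$.

*Proof:* We use the matrix Bernstein inequality [17]. For independent, centered, symmetric matrices $X_i$ of order at most $n$, with $\|X_i\|\le R$ and $\|\sum\mathrm EX_i^2\|\le v$, it gives $\|\sum X_i\|=O(\sqrt{v\ln n}+R\ln n)$ w.h.p. Apply it to $(S_{xx}-1)F_x^\top F_x$ on the row space of $F$, with $R=1/T$ and $v=\|F\|^2/T$.

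The nonzero eigenvalues of $FQF^\top$ are those of $(F^\top F)^{1/2}Q(F^\top F)^{1/2}$. The second claim follows from Weyl's inequality and the bound $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for positive semidefinite matrices. ∎

Apply Lemma 2 with $FF^\top=K/\lambda_1$ and $T=rn\lambda_1$. W.h.p., for every rate $r$ and every $k$,
$$|\lambda_k(G)-rn\lambda_k|=O\big(\sqrt{rn\lambda_1\ln n}+\ln n\big).\tag{1}$$
We show below that, when $\Lambda=O(\ln^2n)$, Algorithm 1 w.h.p. takes time $\lesssim dN$ and returns $\Lambda$ within a factor $e^{\varepsilon/2}$.

Given this, (1) and induction over the rates show that $rn\lambda_1$ and $\Lambda$ are $O(\ln^2n)$ until the procedure stops. Hence $N=O(\ln^2n/\lambda_1)$. At the last rate, either $r=1$ or $rn\lambda_1=\Omega(\ln^2n)$. In both cases
$$\lambda_k(G)/(rn)=\lambda_k\pm o(\lambda_1).\tag{2}$$
Theorem 1 therefore reduces to the claim about Algorithm 1. From now on, $1\le\Lambda=O(\ln^2n)$.

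By Lemma 1, every subset $Y$ of the sample satisfies
$$\sum_{x,y\in Y}\pi(x,y)\le n^\eta\big(\mathbf 1_Y^\top G\mathbf 1_Y+|Y|\big)\le2n^\eta\Lambda|Y|.\tag{3}$$

*Lemma 3:* For any subset $Y$ of the sample and any $\mu\in(0,1]$, all pairs in $Y$ with $G(x,y)\ge\mu$ can be listed w.h.p. in expected time $\lesssim d|Y|/\mu$.

*Proof:* Hash $Y$ with $\lceil b/\mu\rceil$ independent functions, and evaluate the kernel on all colliding pairs. A required pair is missed with probability at most $\exp(-n^\eta)$. Inequality (3) bounds the cost. ∎

### Proof of Theorem 1

*Lemma 4:* The expected number of targets at level $\nu$ is $\lesssim\nu N$. W.h.p. over the tables, for all $\nu$ and all $y$ with $\deg_\nu(y)>0$,
$$\frac{1-\sigma_\nu(y)}{\sigma_\nu(y)}\le\frac1{b\nu\deg_\nu(y)}.\tag{4}$$

*Proof:* Let $q(y)$ be the probability that $y$ hits a fresh table. By (3), $\sum_yq(y)\le2n^\eta\Lambda\nu N$. Multiplying by $b^3$ gives the first claim.

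Let $\mathcal N$ be the set of level-$\nu$ neighbors of $y$, so $|\mathcal N|\le2\deg_\nu(y)/\nu$. Let $X$ count the stored points of $\mathcal N$ in the bucket of $y$. Then $\mathrm EX\ge n^{-\eta}\nu\deg_\nu(y)$. Two points in this bucket also collide with each other, so (3) applied to $\mathcal N$ gives
$$\mathrm EX^2\le\mathrm EX+2\nu^2n^\eta\Lambda|\mathcal N|\le(1+4n^{2\eta}\Lambda)\,\mathrm EX.$$
Hence $q(y)\ge(\mathrm EX)^2/\mathrm EX^2\ge2\nu\deg_\nu(y)/b^2$.

Also $q(y)\ge\nu$, because $y$ itself may be stored. With $b/\nu$ tables, a Chernoff bound gives $\widehat q_\nu(y)\ge q(y)/2$ for all $y$ and $\nu$ w.h.p. Finally, $\sigma_\nu/(1-\sigma_\nu)=(1-\widehat q_\nu)^{-b^3}-1\ge b^3\widehat q_\nu$. ∎

**Running time.** Building and probing the tables takes time $\lesssim dN$. At level $\nu$, the expected number of sources and targets is $\lesssim\nu N$. Computing $\widehat q_\nu$ and listing the pairs cost $\lesssim d/\nu$ for each of them. There are $O(\log n)$ levels and $L$ iterations, so the total is $\lesssim dN$.

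For correctness, fix tables satisfying (4). We analyze the process with exact pair listing, which agrees with the algorithm w.h.p.

**Upper bound.** Entrywise, $\mathrm E[v_{t+1}\mid v_t]\le Gv_t$. Therefore
$$\mathrm E\|v_t\|_1\le N\Lambda^t,\tag{5}$$
and $\|v_L\|_1\le n^2\Lambda^L$ w.h.p.

**Good paths.** Let $\psi>0$ be the unit top eigenvector of $G$. Consider the stationary Markov chain in which the path $x_0,\ldots,x_L$ has probability
$$\psi(x_0)\,\psi(x_L)\prod_{t<L}G(x_t,x_{t+1})/\Lambda.$$
Each $x_t$ has law $\psi^2$.

Put $f(\theta)=\sum_{\psi(x)<\theta}\psi(x)^2$ and $\theta_i=2n^{-i\eta}$. Then $f(\theta_0)=1$, and $f(\theta_i)\le4/n$ for $i\ge1/\eta$. So there is a first $i<\lceil1/\eta\rceil$ with $f(\theta_{i+1})\le f(\theta_i)/(8L)$. Write $\theta'=\theta_i$, $\theta=\theta_{i+1}$ and $\varphi=f(\theta')$. Then $\varphi\ge(8L)^{-\lceil1/\eta\rceil}=n^{-o(1)}$.

Call an ordered pair $(x,y)$ *good* if it belongs to some level $\nu$, both $\psi(x)$ and $\psi(y)$ are at least $\theta$, and
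$$\psi(y)\le\sqrt b\,\deg_\nu(y)\,\psi(x).\tag{6}$$
The chain visits a point with $\psi<\theta$ with probability at most $(L+1)\varphi/(8L)\le\varphi/4$. A given step lies below all levels with probability at most $\|\psi\|_1^2/(bN)\le1/b$. It has level $\nu$ and violates (6) with probability at most
$$\sum_y\psi(y)\sum_xG_\nu(x,y)\frac{\psi(y)}{\sqrt b\,\deg_\nu(y)}\le\frac1{\sqrt b}.$$
Thus, with probability at least $\varphi/2$, the chain starts in $\{\psi<\theta'\}$ and uses only good pairs.

**A martingale.** Let $G'$ and $G'_\nu$ keep only the good entries of $G$ and $G_\nu$. Put $u_0=\psi\,\mathbf 1[\psi<\theta']/\theta'$. Obtain $u_{t+1}$ from $u_t$ by the update of Algorithm 1, with the same sources, targets and probabilities as for $v_t$, but with $G'$ in place of $G$. Then $0\le u_t\le v_t$.

Define $g_L=\psi\,\mathbf 1[\psi\ge\theta]$ and $g_t=G'g_{t+1}/\Lambda$. We have $0\le g_t\le\psi\,\mathbf 1[\psi\ge\theta]$, so $\|g_t\|_1\le1/\theta$. The sequence
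$$\xi_t=\Lambda^{-t}\langle u_t,g_t\rangle$$
is a martingale, and $\theta'\xi_0$ is the path probability just bounded. Consequently,
$$\xi_0\ge\frac{\varphi}{2\theta'},\qquad \mathrm E\langle u_t,\psi\rangle\le\Lambda^t\frac{\varphi}{\theta'}\le2\Lambda^t\xi_0.\tag{7}$$

Fix $t$ and $\nu$, and write $g=g_{t+1}$. The level-$\nu$ contribution to $\langle u_{t+1},g\rangle$ deviates from its conditional mean in two steps.

First, the sources are sampled. Use $u_t\le v_t$ and $(G'_\nu g)(x)\le\nu/\theta$. The conditional variance is at most
$$\sum_{x:\,0<s(x)<1}\frac{u_t(x)^2\,(G'_\nu g)(x)^2}{s(x)}\le\frac{\|v_t\|_1}{bN\theta}\,\langle u_t,G'_\nu g\rangle.$$

Second, the targets are sampled. Let $u'(x)=u_t(x)/s(x)$ at sources and $0$ elsewhere, and let $h(y)=g(y)\sum_xu'(x)G'_\nu(x,y)$. By (6), $h(y)\le\nu\sqrt b\,\deg_\nu(y)\langle u',\psi\rangle$. By (4), the conditional variance is
$$\sum_yh(y)^2\,\frac{1-\sigma_\nu(y)}{\sigma_\nu(y)}\le\frac{\langle u',\psi\rangle}{\sqrt b}\,\langle u',G'_\nu g\rangle.$$

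The last factor in each bound has expectation at most $\Lambda^{t+1}\xi_0$. An expected absolute deviation is at most the expected square root of the conditional variance. Applying Cauchy–Schwarz with (5) and (7), and summing over all steps and levels, we get
$$\mathrm E|\xi_L-\xi_0|\le O(L\log n)\left(\sqrt{\frac{\xi_0}{b\theta}}+\frac{\xi_0}{b^{1/4}}\right)\le n^{-\eta/2+o(1)}\xi_0 .$$
The last inequality uses $\theta\xi_0\ge\varphi n^{-\eta}/2$.

So w.h.p. $\|v_L\|_1\ge\Lambda^L\xi_L\ge\Lambda^L\xi_0/2\ge\Lambda^L/n$. Together with the upper bound and the choice of $L$, this puts $\widehat\Lambda$ within a factor $e^{\varepsilon/2}$ of $\Lambda$. Equation (2) completes the proof. ∎

### Proof of Theorem 2

By the hypothesis and a Chernoff bound, the row sums of $G$ are w.h.p. $O(n^\alpha\ln^2n)$. They are thus at most $D=n^{2\alpha}$. Note also that $\mu_jN>n^{-\eta}$ for $j<J$.

*Lemma 5:* Fix $z\in[0,1]$ and $\delta>0$, and let $\alpha$ be small enough in terms of $z,\delta,\eta$. W.h.p. we can construct symmetric matrices $M_j=\Phi_jQ_j\Phi_j^\top$, $1\le j\le J$, such that:

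1. $\|M_1+\cdots+M_J-(A-zI)_+\|\le\delta$.
2. $\|\Phi_j\|$ and $\|Q_j\|$ are $O(1)$, and each row of $\Phi_j$ has squared norm at most $n^\eta\mu_{j-1}$.
3. The ranks of $M_{j+1},\ldots,M_J$ sum to at most $n^{3\eta}\mu_jN$.
4. For any set $Y$ with $|Y|\lesssim\mu_{j-1}N$, multiplication by the principal submatrix $M_j[Y,Y]$ takes time $\lesssim dN$.

*Proof:* Let $B_j$ keep the entries of $A$ at which $G\in(\mu_j,\mu_{j-1}]$, and let $A_j=B_1+\cdots+B_j$, with $A_0=0$. These matrices are nonnegative and entrywise at most $A$, so their norms are at most one. Also $\|A-A_J\|\le\mu_JN=o(1)$.

*Expansion into words.* Choose a polynomial $P$ with $P(0)=0$ that is within $\delta/3$ of $(t-z)_+$ on $[-1,1]$. Then $\|P(A)-P(A_J)\|=o(1)$ and
$$P(A_J)=\sum_j\big(P(A_j)-P(A_{j-1})\big).$$
The $j$th term is a linear combination of words in the letters $A_{j-1}$ and $B_j$, each containing $B_j$.

The function $t$ is a uniform limit on $[-1,1]$ of polynomials $t^2R(t)$: approximate $t/(t^2+s)$ by $R$, for small $s>0$. Replace one $B_j$ in each word by $B_j^2R(B_j)$, with total error at most $\delta/3$. The $j$th term becomes a combination of products $UB_j^2U'^\top$, where $U$ and $U'$ are words of length at most some $\ell\ge2$. The number of products, their coefficients and $\ell$ are bounded in terms of $z,\delta,\eta$.

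*Sampling the letters.* Fix $j$, and write $\mu=\mu_{j-1}$ and $B=B_j$. Put $\beta=n^{\eta/\ell}$ and take $\alpha\le\eta/(20\ell^2)$. Then $(2D)^{2\ell+1}\le\sqrt\beta$. Define random versions of the two letters by
$$\widehat A=\sum_{\nu>\mu}G_\nu S_\nu/\bar\Lambda,\qquad\widehat B=BS_\mu,$$
where $\nu$ runs over powers of two and $S_\nu$ is a sampling matrix of uniform rate $\min\{1,\beta\nu\}$. Every use of a letter has fresh samples.

By Chernoff bounds, w.h.p. all row sums of $\bar\Lambda\widehat A$ and $\widehat B$ are at most $2D$. Each nonzero entry of $\bar\Lambda\widehat A$ is at least $1/(2\beta)$. So each row of $\widehat A$ has at most $4\beta D$ nonzero entries.

Let $\Psi=BS_\mu^{1/2}$. The rows of $B$ have squared norm at most $\mu D$, so Lemma 2 gives $\|\Psi\Psi^\top-B^2\|=o(1)$. The rows of $\Psi$ have squared norm at most $2\mu D$.

Now apply the random letters of $U$ to $\Psi$, from right to left, and call the result $\widehat U\Psi$. Each letter multiplies the largest row norm by at most $2D$. Thus the current matrix $F$ always has squared row norms at most $\mu\sqrt\beta$, and inductively $\|F\|\le2$. Apply Lemma 2 to the concatenation $[G_\nu/\bar\Lambda,\,F]$ with $T=\sqrt\beta/2$. Its off-diagonal block gives
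$$\|G_\nu(S_\nu-I)F\|/\bar\Lambda\le n^{-\Omega(1)}.$$
The same holds for $B(S_\mu-I)F$. Summing over levels and letters gives $\|\widehat U\Psi-U\Psi\|=o(1)$.

Replace each product $UB^2U'^\top$ by $(\widehat U\Psi)(\widehat U'\Psi)^\top$, and let $M_j$ be the symmetric part of the resulting sum. Let $\Phi_j$ be the concatenation of the blocks $\widehat U\Psi$ and $\widehat U'\Psi$, and let $Q_j$ hold the coefficients. This proves claims 1 and 2. Claim 3 holds because $\Psi$ has w.h.p. $O(\beta\mu N+\ln n)\le n^{2\eta}\mu N$ nonzero columns.

*Evaluation.* The rows $Y$ of $\widehat U\Psi$ form a product of at most $\ell+1$ sparse matrices, which we build from left to right. A letter $\widehat A$ enlarges the current set of points by a factor at most $4\beta D$. A letter $\widehat B$ moves it into the support of $S_\mu$. Since $(4\beta D)^\ell\lesssim1$, all these sets have size $\lesssim\mu N$.

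To find the entries of level $\nu$, apply Lemma 3 to the union of the current set and the support of $S_\nu$. This union has size $\lesssim\nu N$. For $\widehat B$ and $\Psi$, use the support of $S_\mu$ and the threshold $\mu_j\ge\mu n^{-\eta}/2$. Each call takes time $\lesssim dN$. ∎

The polynomials $\chi_j$ exist. Take a fixed polynomial $\chi$ with values in $[0,1]$ on $[-c,c]$ that is at most $1/3$ on the inner range and at least $2/3$ on the outer range. Let $\chi_j(t)$ be the probability that a majority of $O(\log n)$ coins of bias $\chi(t)$ show heads. The numbers $\rho_x$ are obtained w.h.p. by multiplying $\Gamma$ with $O(\log n)$ Gaussian vectors, as in [16].

**The spectrum is preserved.** Just after step 1 of stage $j$, put
$$X_j=H+\sum_{i>j}W^{1/2}M_iW^{1/2}.$$
We claim that $X_j$ and $(A-zI)_+$ have spectra within $e_j$, and that $\|W^{1/2}\Phi_i\|=O(1)$ for $i>j$. These bounds also give $\|H\|\le c$. For $j=1$ the claim is Lemma 5.

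Replacing $H$ by $\Gamma H\Gamma$ changes $X_j$ by at most $2e_j$ in norm. The result equals $FQF^\top$, where
$$F=[\Gamma,\,W^{1/2}\Phi_{j+1},\ldots,W^{1/2}\Phi_J],\qquad Q=\mathrm{diag}(H,Q_{j+1},\ldots,Q_J).$$
Here $\|F_x\|^2\le\rho_x+Jn^\eta\mu_jw_x$. So Lemma 2 applies to step 3 with $T=n^\eta/J$. Since $X_{j+1}=S^{1/2}FQF^\top S^{1/2}$ and $3e_j+o(1)\le e_{j+1}$, the claim follows.

**No abort when $\lambda_{C+1}(A)\le z$.** In this case $X_j$ has at most $C$ eigenvalues outside $[-e_j,e_j]$. By interlacing and claim 3 of Lemma 5, $H$ has at most $C+2n^{3\eta}\mu_jN$ such eigenvalues. Hence
$$\sum_x\rho_x\le2\|\Gamma\|_F^2\le2\big(C+2n^{3\eta}\mu_jN+1\big)\le n^{4\eta}\mu_jN.$$

**Running time.** The expected total weight never exceeds $N$. If stage $j$ does not abort, it therefore leaves $\lesssim\mu_jN$ active points, as claim 4 of Lemma 5 requires at the next stage.

One multiplication by $H$ uses one multiplication by a submatrix of $M_j$ and $O(\log n)$ multiplications by the previous $H$. As $J$ is constant, this takes time $\lesssim dN$. The last stage has $\lesssim\mu_{J-1}N\le2$ active points, that is, $n^{O(\eta)}$ of them. Forming and diagonalizing $H$ there also takes time $\lesssim dN$.

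**Part (a).** Run Algorithm 2 for every $z$ in a uniform grid on $[0,1]$ with spacing $\zeta\le\varepsilon/100$. Choose $\delta$ so that $e_J\le\zeta$, and choose $\alpha$ to suit all grid points. The run with $z=1$ does not abort. Let $z^*$ be the smallest threshold whose run does not abort.

Either $z^*=0$, or the preceding run aborted. In both cases $\lambda_{C+1}(A)\ge z^*-\zeta$. Add $z^*$ to the $k$th largest positive eigenvalue returned at $z^*$, padding the list with zeros. The result is within $e_J$ of $\max\{\lambda_k(A),z^*\}$. It is therefore within $2\zeta$ of $\lambda_k(A)$ for $k\le C+1$. Multiplying by $\bar\Lambda/(rn)$ and using (2) proves (a).

**Part (b).** We use the Davis–Kahan theorem [18] in the following form. Let $X$ and $\Theta$ be symmetric, and let $U$ have $C$ orthonormal columns. Suppose that all eigenvalues of $\Theta$ exceed $\lambda_{C+1}(X)$ by at least $\gamma>0$. Then the top $C$-dimensional eigenspace of $X$ has an orthonormal basis within Frobenius distance $O(\sqrt C\,\|XU-U\Theta\|/\gamma)$ of $U$.

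By (2), $\lambda_C(A)-\lambda_{C+1}(A)\ge\varepsilon/3$. Part (a) locates a grid point $z$ within $\varepsilon/20$ of the middle of this gap. Then $(A-zI)_+$ has rank $C$, and its nonzero eigenvalues are at least $\varepsilon/10$. Run Algorithm 2 afresh at this $z$. Return $\Omega=W/r$, and let $\widehat V$ hold the top $C$ eigenvectors of the final $H$.

The passage from $K/\lambda_1$ to the final $H$ consists of sampling steps, perturbations, and operations that leave the top eigenspace unchanged. By Davis–Kahan, each perturbation moves a basis of that eigenspace by $O(\sqrt C\,e_J/\varepsilon)$.

Consider a sampling step applied to $X=FQF^\top$; the initial subsample is one of these. Let $XU=U\Theta$ describe the top eigenspace. Then $U=FR$ with $R=QF^\top U\Theta^{-1}$, and $\|R\|=O(1)$. Lemma 2 gives $U^\top SU=I+o(1)$ and
$$(S^{1/2}XS^{1/2})\,S^{1/2}U=S^{1/2}FQ(F^\top SF)R=S^{1/2}U\Theta+o(1).$$
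The gap remains $\Omega(\varepsilon)$. By Davis–Kahan, $S^{1/2}U$ is within $o(1)$ of an orthonormal basis of the new top eigenspace.

It follows that $\widehat V-\Omega^{1/2}V_CO$ is a sum of $O(J)$ error matrices, each multiplied on the left by the later factors $S^{1/2}$ and on the right by an orthogonal matrix. Sampling preserves the squared Frobenius norm in conditional expectation. By Markov's inequality, the sum has norm at most $\varepsilon$ with probability $0.99-o(1)$, once $\delta$ is small enough.

Finally, the total weight of a fixed set $Z$ is a martingale over the sampling rounds, starting at $|Z|$. The first round has variance zero if $r=1$, and at most $n/r=O(n^2/\ln^2n)$ otherwise. In a later round, every point with $p_x<1$ has $w_x/p_x\le1/(n^{2\eta}\mu_j)\le Nn^{-\eta}$. Such a round contributes variance at most $n^{-\eta}(N/r)^2=O(n^{2-\eta})$. Chebyshev's inequality completes the proof. ∎

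## REFERENCES

[1] R. Chitta, R. Jin, and A. K. Jain, "Efficient kernel clustering using random Fourier features," *ICDM*, 2012.

[2] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *NIPS*, 2007.

[3] K. Cheng, S. H.-C. Jiang, L. Wei, and Z. Wei, "On the relative error of random Fourier features for preserving kernel distance," *ICLR*, 2023.

[4] A. Backurs, P. Indyk, C. Musco, and T. Wagner, "Faster kernel matrix algebra via density estimation," *ICML*, 2021.

[5] R. Shah, S. Silwal, and H. Xu, "Even faster kernel matrix linear algebra via density estimation," arXiv:2510.02540, 2025.

[6] A. Bakshi, P. Indyk, P. Kacham, S. Silwal, and S. Zhou, "Sub-quadratic algorithms for kernel matrices via kernel density estimation," arXiv:2212.00642, 2022.

[7] M. Charikar and P. Siminelakis, "Hashing-based-estimators for kernel density in high dimensions," *FOCS*, 2017.

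[8] A. Backurs, P. Indyk, and T. Wagner, "Space and time efficient kernel density estimation in high dimensions," *NeurIPS*, 2019.

[9] M. Charikar, M. Kapralov, N. Nouri, and P. Siminelakis, "Kernel density estimation through density constrained near neighbor search," *FOCS*, 2020.

[10] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, and A. Ray, "Sublinear time eigenvalue approximation via random sampling," *ICALP*, 2023.

[11] A. Andoni and P. Indyk, "Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions," *FOCS*, 2006.

[12] T. Christiani, "A framework for similarity search with space-time tradeoffs using locality-sensitive filtering," *SODA*, 2017.

[13] L.-H. Lim and J. Weare, "Fast randomized iteration: Diffusion Monte Carlo through the lens of numerical linear algebra," *SIAM Review*, vol. 59, 2017.

[14] A. Frieze, R. Kannan, and S. Vempala, "Fast Monte-Carlo algorithms for finding low-rank approximations," *Journal of the ACM*, vol. 51, 2004.

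[15] C. Musco and C. Musco, "Recursive sampling for the Nyström method," *NIPS*, 2017.

[16] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM Journal on Computing*, vol. 40, 2011.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, 2012.

[18] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM Journal on Numerical Analysis*, vol. 7, 1970.
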